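# A Characterization of the Banach Spaces in Which One Uniform Perturbation Restores Every Minimum

Claude

*Autonomous unpublished manuscript*

Call a functional $\Psi$ on a real Banach space $X$ *attaining* if $\Psi-y$ has a minimizer for every $y\in X^*$ for which it is bounded below. We prove that the attaining functionals are uniformly dense among the proper, convex, lower semicontinuous functionals on $X$ if and only if $\dim X\le 3$. When $\dim X\ge4$, some Lipschitz, convex and semicoercive functional lies at infinite uniform distance from every attaining functional.

*Keywords:* convex analysis, uniform perturbation, subdifferential, barrier cone, semicoercive functional

*Mathematics Subject Classification:* 49J27, 52A20, 52A41

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $\Gamma_0(X)$ be the class of proper, convex, lower semicontinuous functionals $\Phi:X\to\mathbb R\cup\{+\infty\}$. We write $\operatorname{Dom}\Phi$, $\Phi^*$ and $\partial\Phi$ for the effective domain, the conjugate and the subdifferential. A *uniform perturbation* of $\Phi$ of size $\varepsilon$ is a functional $\Psi$ with $\Phi-\varepsilon\le\Psi\le\Phi+\varepsilon$. The functional $\Phi$ is *semicoercive* if it is invariant under translation by a closed subspace and has bounded sublevel sets on the quotient.

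Consider the problem of minimizing $\Phi-y$ for a *load* $y\in X^*$. The infimum is finite exactly when $y\in\operatorname{Dom}\Phi^*$, and uniform perturbations do not change this set of admissible loads. By a theorem of Adly, Ernst and Théra [1], when $X$ is reflexive, the existence of a minimizer survives all small uniform perturbations in $\Gamma_0(X)$ if and only if $\Phi-y$ is semicoercive. At any other admissible load, a small perturbation can destroy existence. A small perturbation can also create it: truncate $\Phi-y$ just above its infimum.

This repair depends on the load, which suggests the following question.

> *Can a single small uniform perturbation provide a minimizer for all admissible loads at once?*

We call $\Psi$ *attaining* if $\Psi-y$ has a minimizer for every $y\in X^*$ for which it is bounded below. Our main result (Theorem 4.2) is that every $\Phi\in\Gamma_0(X)$ has arbitrarily small attaining perturbations in $\Gamma_0(X)$ **if and only if $\dim X\le3$**. From dimension four on, there is a Lipschitz semicoercive $\Phi$ for which no perturbation of any finite size, convex or not, is attaining.

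In finite dimension, conjugation turns the question into one about subgradients: is every $f\in\Gamma_0(\mathbb R^n)$ a uniform limit of functions in $\Gamma_0(\mathbb R^n)$ that are subdifferentiable at *every* point of their domain? The theorem of Brøndsted and Rockafellar [3] gives subgradients only at a dense set of points. Azagra's uniform approximation theorem [2] concerns open domains, whereas our difficulty lies on the boundary. Kruskal [8] showed that a convex envelope can be discontinuous there. Our counterexample is a convex envelope that no bounded convex perturbation makes even piecewise continuous.

The closest approximation results we know concern sets. Attainment on unbounded convex sets is related to the absence of asymptotes; see Klee [7] and Martínez-Legaz, Noll and Sosa [10]. On the sum of a compact convex set and a closed convex cone, every linear form that is bounded above attains its supremum. Dörfler and Löhne [5] proved that a closed convex subset of $\mathbb R^m$ is a Hausdorff limit of such sums exactly when its support function has a closed domain and is continuous on it. We show that if only the attainment property is required of the approximants, then every nonempty closed convex set can be approximated when $m\le4$, but not when $m\ge5$ (Theorem 4.5).

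Section 2 reduces the approximation to a covering problem. Section 3 contains the two geometric results on which the dimension threshold rests. The main theorem is proved in Section 4, and Section 5 adds a consequence and an open question.

## 2. Notation and preliminary results

We use [11] for standard facts on convex sets and their faces. The Euclidean norm is denoted by $|\cdot|$. In this section $f\in\Gamma_0(\mathbb R^n)$, and
$$N(f)=\{x\in\operatorname{Dom}f:\ \partial f(x)=\emptyset\}.$$
An *$\varepsilon$-slice* is a set $S(a)=\{x:\ a(x)>f(x)\}$, where $a$ is affine and $a\le f+\varepsilon$. It is a convex subset of $\operatorname{Dom}f$.

We write $A\prec B$ if, for every $\varepsilon>0$, some indexed family of $\varepsilon$-slices covers $A\cap\operatorname{Dom}f$ and is *point-finite off $B$*. This means that each point outside $B$ lies in only finitely many members of the family. Since $f$ is the supremum of its affine minorants, every point of $\operatorname{Dom}f$ lies in an $\varepsilon$-slice. Taking finite subcovers gives
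$$A\prec\emptyset\quad\text{if }A\subset\operatorname{Dom}f\text{ is compact and }f|_A\text{ is continuous.}\tag{1}$$

The next lemma makes a supremum attained by means of increments that tend to zero. This device is familiar from the polyhedral approximation of convex bodies [4].

**Lemma 2.1.** *Suppose that $N(f)\subset\bigcup_{k\ge1}A_k$, with $A_k\prec B$ for all $k$. Then for every $\varepsilon>0$ there is $g\in\Gamma_0(\mathbb R^n)$ with $f\le g\le f+\varepsilon$ and $N(g)\subset B$.*

**Proof of Lemma 2.1.** Cover $A_k\cap\operatorname{Dom}f$ by a family of $(\varepsilon/k)$-slices that is point-finite off $B$. Let $g$ be the supremum of $f$ and of all the affine functions used. Fix $x\in\operatorname{Dom}f\setminus B$.

If $g(x)=f(x)$, then $x$ lies in no $A_k$, so $\emptyset\ne\partial f(x)\subset\partial g(x)$. If $g(x)>f(x)$, only finitely many of the affine functions exceed $(f(x)+g(x))/2$ at $x$. One of them equals $g$ at $x$, and its gradient belongs to $\partial g(x)$. □

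**Lemma 2.2.** *Let $E$ be a face of $\operatorname{Dom}f$, and let $\ell$ be affine with $\ell<f+\varepsilon$ on $E$. Suppose that $\Sigma=\{x\in E:f(x)\le\ell(x)\}$ is nonempty and compact, and let $W\supset\Sigma$ be open. Then there is an $\varepsilon$-slice $S(a)\subset W$ with $a>\ell$ on $\Sigma$.*

**Proof of Lemma 2.2.** We may assume that $W$ lies in the interior of a closed ball $U$. Let $h$ equal $f+\varepsilon$ on $W$, $f$ on $U\setminus W$, and $+\infty$ elsewhere. Then $h>\ell$ on $E$.

The function $h$ is proper and lower semicontinuous, with bounded domain. Hence its convex hull $\operatorname{co}h$ is lower semicontinuous, and each finite value has the form $\operatorname{co}h(x)=\sum\lambda_ih(x_i)$, where $x=\sum\lambda_ix_i$ is a finite convex combination with positive weights [12, Corollary 3.47]. If $x\in\Sigma$, all the $x_i$ lie in the face $E$. Thus $\ell<\operatorname{co}h<+\infty$ on $\Sigma$.

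Strong separation of the compact convex graph of $\ell|_\Sigma$ from the epigraph of $\operatorname{co}h$ gives an affine $a\le h$ with $a>\ell$ on $\Sigma$. The convex set $\{a>f\}$ contains $\Sigma$ and misses $U\setminus W$, which contains $\partial U$. It therefore lies in $W$, and $a\le f+\varepsilon$ everywhere. □

An *$\varepsilon$-cell* is a triple $(K,W,c)$, where $K$ is compact, $W\supset K$ is open, $f>c$ on $W$, and $f\le c+\varepsilon/2$ on $K$. Lemma 2.2, applied with $E=\{x\}$ and $\ell=c+\varepsilon/2$, gives:
$$\begin{gathered}\text{if }x\in K\text{ is an extreme point of }\operatorname{Dom}f,\\ \text{there is an }\varepsilon\text{-slice }S(a)\subset W\text{ with }a(x)>c+\varepsilon/2.\end{gathered}\tag{2}$$
Such a slice contains a neighborhood of $x$ in $K$.

**Lemma 2.3.** *Let $f\ge0$. Suppose that for every $\varepsilon>0$ and every $\varepsilon$-cell $(K,W,c)$, the set $A\cap K$ is covered by a family of $\varepsilon$-slices that lie in $W$ and are point-finite off $B$. Then $A\prec B$.*

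**Proof of Lemma 2.3.** For $c=j\varepsilon/2$, $j=-1,0,1,\dots$, write the open set $\{f>c\}$ as a union of compact sets $K_{c,i}$ having a point-finite family of open neighborhoods $W_{c,i}\subset\{f>c\}$. The compact sets of the cells
$$\big(K_{c,i}\cap\{f\le c+\varepsilon/2\},\ W_{c,i},\ c\big)$$
cover $\operatorname{Dom}f$. Each point of $\operatorname{Dom}f$ lies in only finitely many of the sets $W_{c,i}$, so the union of the corresponding families has the required properties. □

**Lemma 2.4.** *Let $V$ be an open subset of a compact metric space $T$. For $t\in V$ and each integer $m\ge1$, let $V_{t,m}$ be a neighborhood of $t$. There is a set $I$ of pairs $(t,m)$ whose neighborhoods cover $V$, such that every infinite subset of $I$ contains a sequence with $m_k\to\infty$ and $t_k\to t\in T\setminus V$.*

**Proof of Lemma 2.4.** If $V=T$, take a finite subcover. Otherwise put $d(t)=\min\{1,\operatorname{dist}(t,T\setminus V)\}$. For each $m$, cover the compact set $\{1/(m+1)\le d\le1/m\}$ by finitely many $V_{t,m}$ with $t$ in that set. □

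## 3. Boundaries of convex sets in dimensions three and four

We begin with dimension three. Until the end of the proof of Theorem 3.1 we assume that
$$f\in\Gamma_0(\mathbb R^3),\qquad \operatorname{int}\operatorname{Dom}f\ne\emptyset,\qquad f\ge\kappa|\cdot|\ \text{ for some }\kappa>0.\tag{3}$$
Let $C=\overline{\operatorname{Dom}f}$. Its faces of dimension one and two are called *edges* and *facets*. The relative interiors of the facets are disjoint open subsets of $\partial C$, so there are countably many facets. Put
$$B_0=\partial C,\quad B_1=\text{the union of all edges and facets},\quad B_2=\{\text{endpoints of edges}\},\quad B_3=\emptyset.$$

**Theorem 3.1.** *Under (3), for $i=0,1,2$, the set $B_i\cap\operatorname{Dom}f$ is covered by countably many sets $A$ with $A\prec B_{i+1}$.*

The next three lemmas deal with points on no boundary segment, with facets, and with edges.

**Lemma 3.2.** *We have $B_0\setminus B_1\prec B_1$.*

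**Proof of Lemma 3.2.** We use Lemma 2.3. Given an $\varepsilon$-cell, let $T=K\cap\partial C$. Let $V$ be the relatively open set of those $x\in T$ for which some $\varepsilon$-slice $S(a_x)\subset W$ satisfies $a_x(x)>c+\varepsilon/2$. By (2), $V$ contains all extreme points of $C$ in $T$, and hence contains $T\setminus B_1$.

For $x\in V$, choose an affine $u_x$ with unit gradient such that $u_x(x)=0$ and $u_x\le0$ on $C$. The $\varepsilon$-slice $S(a_x+m\varepsilon u_x)$ contains a neighborhood of $x$ in $T$ and lies in $W\cap\{u_x>-1/m\}$. Select a cover of $V$ from these slices by Lemma 2.4.

Suppose that $z$ lies in infinitely many selected slices. Passing to a limit, we obtain a supporting plane of $C$ that contains $z$ and a point $x\in T\setminus V$. Since $x$ is not extreme, this plane meets $C$ in an edge or a facet. Hence $z\in B_1$. □

**Lemma 3.3.** *For every facet $E$, the set $P=E\cap\operatorname{Dom}f$ is covered by countably many sets $A\prec\emptyset$.*

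**Proof of Lemma 3.3.** The convex set $P$ has dimension at most two. It is therefore covered by its relative interior, countably many lines, and the closed set $\operatorname{ext}\overline P$.

The function $f$ is continuous on compact subsets of $\operatorname{ri}P$, and on the intersection of any line with a compact set $\{f\le M\}$. These pieces are handled by (1). For any cell, $K\cap\operatorname{ext}\overline P$ is a compact set of extreme points of $\operatorname{Dom}f$. By (2), finitely many $\varepsilon$-slices contained in $W$ cover it. Lemma 2.3 gives $\operatorname{ext}\overline P\prec\emptyset$. □

To treat edges, write the points of $\mathbb R^3$ as $(y,s)$, where $s$ is one of the six signed coordinates. Identify the line $t(s)=(y_0+sy_1,s)$ with the pair $(y_0,y_1)$, and put $E_t=C\cap t(\mathbb R)$.

**Lemma 3.4.** *Let $T$ be a compact set of lines such that every $E_t$ is an edge. Let $\varepsilon>0$ and $p<q$, let $\ell$ be an affine function of $s$, and let $W$ be open. Assume that for every $t\in T$ the set*
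$$\Sigma_t=\{t(s):\ p\le s\le q,\ f(t(s))\le\ell(s)\}$$
*is nonempty and contained in $W$. Put*
$$V=\{t\in T:\ \ell<f\circ t+\varepsilon\text{ on }[p,q],\ \ \ell<f\circ t\text{ at }p\text{ and }q\}.$$
*Then $\bigcup_{t\in V}\Sigma_t$ is covered by a family of $\varepsilon$-slices contained in $W$ with the following property. Any point lying in infinitely many of them is an endpoint $t(s)$ of $E_t$, for some $t\in T\setminus V$ and some $s\in(p,q)$.*

**Proof of Lemma 3.4.** The set $V$ is open by lower semicontinuity. The sets
$$Q_m=\{t(s):\ t\in T\setminus V,\ p\le s\le q,\ t(s-1/m)\in C,\ t(s+1/m)\in C\}$$
are compact and increase with $m$. They miss every $E_t$ with $t\in V$, because an edge cannot contain a relative interior point of another edge.

Let $t\in V$. By convexity, $\ell<f\circ t$ outside $(p,q)$. Lemma 2.2, applied to the face $E_t\cap\operatorname{Dom}f$, gives an $\varepsilon$-slice
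$$S(a_{t,m})\subset\big(W\cap\{p<s<q\}\cap\{\operatorname{dist}(\cdot,\Sigma_t)<1/m\}\big)\setminus Q_m$$
with $a_{t,m}>\ell$ on $\Sigma_t$. The map $t'\mapsto\Sigma_{t'}$ has compact graph. Hence $a_{t,m}>\ell\ge f$ on $\Sigma_{t'}$ for all $t'$ near $t$. Select a family by Lemma 2.4.

A point $z$ in infinitely many selected slices has the form $t(s)$ with $t\in T\setminus V$ and $p<s<q$. It belongs to $C$ and to no $Q_m$, so it is an endpoint of $E_t$. □

**Proof of Theorem 3.1.** Let $Y$ be the closed set obtained from $\partial C$ by removing the relative interiors of the facets. Fix a signed coordinate $s$, rationals $\alpha<\beta$ and an integer $M\ge1$. Let $T$ be the compact set of lines with $|y_0|,|y_1|\le M$ and $t([\alpha,\beta])\subset Y$. Each $E_t$, $t\in T$, is an edge. Define
$$A'=\{t(s):\ t\in T,\ f\circ t\le M\text{ on }[\alpha,\beta],\ \alpha+1/M\le s\le\beta-1/M\},$$
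$$A''=\{t(s):\ t\in T,\ s\ge\beta,\ f(t(s'))=+\infty\text{ for all }s'>s\}.$$
There are countably many sets of these two forms.

Let $x\in\operatorname{Dom}f$ lie on an edge $E$. If $x$ is the midpoint of a nondegenerate segment in $E\cap\operatorname{Dom}f$, it belongs to some $A'$. Otherwise we can choose $s$ so that $E$ extends below $x$ while $E\cap\operatorname{Dom}f$ does not extend above $x$. Then $x$ belongs to some $A''$. In particular, the sets $A''$ cover $B_2\cap\operatorname{Dom}f$. In view of Lemmas 3.2 and 3.3, it remains to prove the following two assertions.

*(i) $A'\prec B_2$.* We may take $\varepsilon\le1$. Put $\theta=\varepsilon/(8M)$, and choose $q=-p>\max\{|\alpha|,|\beta|\}$ with $\theta\kappa q\ge\varepsilon$. For $t(s_0)\in A'$, let $\ell_0$ be a supporting affine function of $f\circ t$ at $s_0$, and put $\ell_1=(1-\theta)\ell_0+\varepsilon/2$. By (3),
$$\ell_1(s_0)\ge f(t(s_0))+3\varepsilon/8,\qquad \ell_1(s)\le f(t(s))+\varepsilon/2-\theta\kappa|s|.$$
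Since $0\le f\circ t\le M$ on $[\alpha,\beta]$, the coefficients of $\ell_1$ are bounded independently of $t$ and $s_0$. Thus a fixed finite set of affine functions always contains an $\ell$ with $|\ell-\ell_1|\le\varepsilon/4$ on $[p,q]$. For this $\ell$ we have $t\in V$ and $t(s_0)\in\Sigma_t$.

Apply Lemma 3.4 to each of these finitely many $\ell$, with $W=\mathbb R^3$ and the compact set of lines $\{t\in T:\Sigma_t\ne\emptyset\}$. This proves (i).

*(ii) $A''\prec\emptyset$.* We use Lemma 2.3. Given an $\varepsilon$-cell, choose $\rho\in(0,\beta-\alpha)$ such that $t(s')\in W$ whenever $t\in T$, $t(s)\in K$ and $|s'-s|\le2\rho$. Finitely many slabs $s_0\le s\le s_0+\rho/4$, with $s_0\ge\beta$, cover $A''\cap K$, so it suffices to treat one slab.

Let $T'\subset T$ be the compact set of lines that meet $K$ in this slab, and put
$$p=s_0-\rho,\qquad q=s_0+\rho/2,\qquad \ell(s)=c+\frac{\varepsilon(s-p)}{2\rho}.$$
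For $t\in T'$ we have $t([p,q])\subset W$, and so $f\circ t>c$ on $[p,q]$. It follows that $\ell(p)<f(t(p))$ and that $\ell<f\circ t+\varepsilon$ on $[p,q]$. Also $\ell\ge c+\varepsilon/2$ on the slab, so $\Sigma_t$ contains the points of $K\cap t(\mathbb R)$ in the slab.

Lemma 3.4 thus applies to $T'$, and $t\in V$ exactly when $f(t(q))>\ell(q)$. This holds for the lines that define the points of $A''\cap K$ in the slab, so these points are covered. If $t\in T'\setminus V$, then $E_t\supset t([\alpha,q])$. Since $\alpha<p$, this edge has no endpoint with $p<s<q$. The cover is therefore point-finite everywhere. □

In dimension four, two-dimensional faces can accumulate on one another, and two planes can cross at a single point. We use both facts to build a set of exposed points with a strong extension property.

Let $\mathcal P$ be a family of two-dimensional affine planes in $\mathbb R^4$, and let $Z\subset\mathbb R^4$. Suppose that each $z\in Z$ is assigned a plane $H(z)\in\mathcal P$ containing it, called its *home*.

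- A *frame* is a finite set $F\subset Z$ of at least two points, lying in one plane of $\mathcal P$ and having pairwise distinct homes.
- The *sides* of $F$ are the one-dimensional faces of $\operatorname{co}F$. If $F$ has two points, its only side is $\operatorname{co}F$. An *open side* is a side without its endpoints.
- A *$\delta$-copy* of $F$ is a frame $F'=\{p':p\in F\}$ with $H(p')=H(p)$ and $|p'-p|<\delta$ for all $p\in F$.
- A *$\delta$-extension* of $F$ is a pair $(F',b)$, where $F'$ is a $\delta$-copy of $F$, $b\in Z\setminus F'$, and $F'\cup\{b\}$ is a frame contained in $H(b)$.

**Theorem 3.5.** *There are countable $\mathcal P$ and $Z$, with $\operatorname{diam}Z\le1$, and an assignment of homes, such that:*

(i) *every point of $Z$ is an exposed point of $D=\overline{\operatorname{co}}\,Z$;*

(ii) *there is a frame with two points;*

(iii) *for every frame $F$, every $x$ in an open side of $F$ and every $\delta>0$, there is a $\delta$-extension $(F',b)$ of $F$ with $|b-x|<\delta$.*

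Each plane $\Pi$ of the construction will carry a convex function
$$q_\Pi=u_\Pi+\operatorname{dist}(\cdot,\Pi)^2,$$
where $u_\Pi$ is a nonzero affine function that vanishes on $\Pi$.

**Lemma 3.6.** *Let $\Pi$ and $q_\Pi$ be given. Let $Y\subset\Pi$ be finite and nonempty, let $a\in\Pi\setminus\operatorname{co}Y$, and let $Y_1$ be a finite set on which $q_\Pi<0$. There are affine maps $\pi_r:\Pi\to\mathbb R^4$ tending to the inclusion as $r\downarrow0$, and a neighborhood $U$ of $Y$ in $\mathbb R^4$, such that for small $r$ the plane $\Pi_r=\pi_r(\Pi)$ satisfies*
$$\Pi_r\cap\Pi=\{a\},\qquad q_\Pi<0\ \text{ on }\Pi_r\cap U,$$
*and $u_{\Pi_r}$ can be chosen so that $q_{\Pi_r}<0$ on $Y\cup Y_1$.*

**Proof of Lemma 3.6.** Take orthonormal coordinates $(y,z_1,z_2)$, $y\in\mathbb R^2$, with origin $a$, such that $\Pi=\{z_1=z_2=0\}$ and $u_\Pi=kz_2$ with $k>0$. Choose independent linear forms $\ell_1,\ell_2$ in $y$ that are positive on $Y$. Let $U$ be a bounded neighborhood of $Y$ on whose closure both are positive. Put
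$$\pi_r(y)=\big(y,\ r^3\ell_1(y),\ -r^5\ell_2(y)\big).$$
Then $\Pi_r\cap\Pi=\{a\}$. On $\Pi_r$ we have $q_\Pi=-kr^5\ell_2+r^6\ell_1^2+r^{10}\ell_2^2$, which is negative in $U$ for small $r$.

The linear function $z_2+r^5\ell_2+r(z_1-r^3\ell_1)$ vanishes on $\Pi_r$. It equals $r^5\ell_2-r^4\ell_1$ on $Y$, and it tends to $z_2<0$ on $Y_1$. For small $r$ it is negative on $Y\cup Y_1$, and a large multiple of it serves as $u_{\Pi_r}$. □

**Proof of Theorem 3.5.** Call a finite system of planes, points and homes *admissible* if it has these properties:

- all points have norm less than $1/2$;
- each point lies on exactly two planes, and these meet only at that point;
- $q_\Pi(z)<0$ whenever the point $z$ is not on the plane $\Pi$.

Start with a plane containing two points $L_0,R_0$ of norm less than $1/2$. Apply Lemma 3.6 with $a=L_0$ and $Y=\{R_0\}$, and again with the roles exchanged. Take the two new planes as the homes of $L_0$ and $R_0$. This system is admissible, and $\{L_0,R_0\}$ is a frame.

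Now let $F\subset\Pi$ be a frame in an admissible system with point set $Z$. Let $x$ lie in an open side $(L,R)$, and let $\delta>0$. We enlarge the system so that (iii) holds for $(F,x,\delta)$.

*Step 1.* Any other plane $\Pi_1$ of the system contains at most one of $L,R$, so $q_{\Pi_1}(x)<0$ by convexity. Choose $\tilde b\in\Pi\setminus\operatorname{co}F$ with $|\tilde b-x|<\delta$, $|\tilde b|<1/2$, and $q_{\Pi_1}(\tilde b)<0$ for all $\Pi_1\ne\Pi$. Put $Y=(Z\cap\Pi)\cup\{\tilde b\}$.

*Step 2.* At most one point $p_0\in F$ has home $\Pi$. If there is none, choose any $a\in\Pi\setminus\operatorname{co}Y$; it will not be added to the system.

Otherwise let $\Pi_0$ be the second plane through $p_0$. On $\Pi$, the function $q_{\Pi_0}$ is a strictly convex quadratic that vanishes at $p_0$ and is negative on $Y\setminus\{p_0\}$. Thus $\operatorname{co}Y$ lies in a solid ellipse and touches its boundary only at $p_0$. There are therefore points $a\in\Pi\setminus\operatorname{co}Y$ arbitrarily close to $p_0$ with $q_{\Pi_0}(a)<0$. Choose one so close that $|a-p_0|<\delta$, $|a|<1/2$, $q_{\Pi_1}(a)<0$ for all $\Pi_1\neq\Pi$, and
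$$\tilde b\notin\operatorname{co}\big((F\setminus\{p_0\})\cup\{a\}\big).$$
Put $p_0'=a$.

*Step 3.* Apply Lemma 3.6 with $Y_1=Z\setminus\Pi$, and put $\Pi'=\Pi_r$ and $b=\pi_r(\tilde b)$. For $p\in F$ with $H(p)\ne\Pi$, the planes $H(p)$ and $\Pi$ are transversal. So for small $r$, the intersection $H(p)\cap\Pi'$ is a single point $p'$, and $p'\to p$ as $r\to0$.

Fix $r$ small. These points $p'$ and the point $b$ lie in $U$, so $q_\Pi$ is negative at them. The other required inequalities for the old planes hold by continuity, and $q_{\Pi'}<0$ on $Z$. Hence adding $\Pi'$ and $F'=\{p':p\in F\}$, with $H(p')=H(p)$, gives an admissible system. Moreover $F'$ is a $\delta$-copy of $F$, $|b-x|<\delta$, $|b|<1/2$ and $b\notin\operatorname{co}F'$.

*Step 4.* Apply Lemma 3.6 to $\Pi'$ with $a=b$, $Y=F'$ and $Y_1=Z$. Add the resulting plane and the point $b$, with $H(b)=\Pi'$. The system is still admissible, and $(F',b)$ is the required extension.

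Repeat this enlargement so that every triple $(F,x,1/k)$ that arises, with $x$ dividing a side of $F$ in a rational ratio, is eventually treated. The union of the systems satisfies (ii) and (iii).

By convexity, every $q_\Pi$ is nonpositive on $D$. If $\Pi$ and $\Pi'$ are the planes through $z\in Z$, then on $D$
$$u_\Pi+u_{\Pi'}\le-\operatorname{dist}(\cdot,\Pi)^2-\operatorname{dist}(\cdot,\Pi')^2 .$$
Thus $u_\Pi+u_{\Pi'}$ exposes $z$, which proves (i). □

## 4. The main result

We first state the result in its dual form.

**Theorem 4.1.**

(a) *If $n\le3$, then for every $f\in\Gamma_0(\mathbb R^n)$ and every $\varepsilon>0$ there is $g\in\Gamma_0(\mathbb R^n)$ with $f\le g\le f+\varepsilon$ and $N(g)=\emptyset$.*

(b) *There is $f\in\Gamma_0(\mathbb R^4)$, with bounded domain, that has the following property. If $g\in\Gamma_0(\mathbb R^4)$ and $f-M\le g\le f+M$ for some finite $M$, then there is a nonempty compact set $K\subset\operatorname{Dom}g$ such that $g|_K$ is discontinuous at a dense subset of $K$. Moreover $N(g)\ne\emptyset$.*

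Conjugation then answers the question of the introduction.

**Theorem 4.2 (Main Result).** *For a real Banach space $X$, the following are equivalent:*

(i) *$\dim X\le3$;*

(ii) *for every $\Phi\in\Gamma_0(X)$ and every $\varepsilon>0$, there is an attaining $\Psi\in\Gamma_0(X)$ with $\Phi-\varepsilon\le\Psi\le\Phi$;*

(iii) *for every Lipschitz, convex and semicoercive $\Phi:X\to\mathbb R$, there is an attaining $\Psi:X\to\mathbb R$, not necessarily convex, such that $\Psi-\Phi$ is bounded.*

**Proof of Theorem 4.1.**

**Case (a).** We first reduce to (3). Restricting $f$ to the affine hull of its domain, we may assume that the domain has interior. Subtracting a linear form, we may assume that $0\in\operatorname{ri}\operatorname{Dom}f^*$. Then $f$ factors through the orthogonal projection onto the span of $\operatorname{Dom}f^*$, and it suffices to treat its restriction to that span. This restriction is at least $\kappa|\cdot|$ minus a constant, for some $\kappa>0$.

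If the dimension is now less than three, add the indicator function of a cube in the missing variables, and restrict the approximant at the end. After adding a constant, (3) holds.

Now $N(f)\subset B_0$. Apply Theorem 3.1 and Lemma 2.1 three times, each time with $\varepsilon/3$ and to the function just obtained. Neither (3) nor the domain is affected, so the sets $B_i$ stay the same. The points without a subgradient are confined successively to $B_1$, $B_2$ and $B_3=\emptyset$.

**Case (b).** Take $Z$ and $D$ from Theorem 3.5. Let $o$ be the midpoint of a two-point frame, and put $h(x)=1/|x-o|\in(0,+\infty]$. On $D$, let $f$ be the supremum of the affine functions that are at most $h$ on $D$. Put $f=+\infty$ outside $D$.

Each $z\in Z$ is exposed by an affine $u$ with $u(z)=0$ and $u<0$ on $D\setminus\{z\}$. If $c<h(z)$, compactness gives $c+ku\le h$ on $D$ for large $k$. Hence $f=h$ on $Z$. Since $o\notin Z$, these values are finite, and $f\in\Gamma_0(\mathbb R^4)$.

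Let $g\in\Gamma_0(\mathbb R^4)$ satisfy $f-M\le g\le f+M$. For $z\in Z$, put
$$\bar g(z)=\lim_{\delta\downarrow0}\ \sup\{g(z'):\ z'\in Z,\ H(z')=H(z),\ |z'-z|<\delta\}.$$
Then $g\le\bar g$ and $|\bar g-h|\le M$ on $Z$. Also, $\bar g$ is upper semicontinuous on the set of points with any given home. For $x$ in an open side of a frame $F$, put
$$w_F(x)=\lim_{\delta\downarrow0}\ \inf\{\bar g(b):\ (F',b)\text{ is a }\delta\text{-extension of }F,\ |b-x|<\delta\}.$$
The function $w_F$ is lower semicontinuous. By Theorem 3.5 (iii) and the lower semicontinuity of $g$,
$$g\le w_F,\qquad h-M\le w_F\le h+M.\tag{4}$$

We record three properties of extensions.

**(E1)** If $(F',b)$ is a $\delta$-extension of $F$, so is $(F',\tilde b)$ for every $\tilde b\in Z$ with the same home as $b$.

**(E2)** Let $(F',b)$ be a $\delta$-extension of $F$, and let $G=F'\cup\{b\}$. If $\delta'$ is small enough and $(G',c)$ is a $\delta'$-extension of $G$, then $(G'\setminus\{b'\},c)$ is a $\delta$-extension of $F$.

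**(E3)** Let $J$ be a compact segment in an open side $(L,R)$ of $F$, with $w_F>\mu$ on $J$ for some real $\mu$. For small $\delta$, every $\delta$-extension $(F',b)$ with $\operatorname{dist}(b,J)<\delta$ satisfies $\bar g(b)>\mu$, and $[b,L']$ is a side of $F'\cup\{b\}$.

Properties (E1) and (E2) follow from the definitions, and the inequality in (E3) follows by compactness. For the last assertion, recall that all points of $Z$ are extreme in $D$. If $F$ has two points, $F'\cup\{b\}$ is therefore the vertex set of a triangle. Otherwise $b$ lies outside the polygon $\operatorname{co}F'$, in its plane. For small $\delta$ it lies strictly on the inner side of the lines through all sides other than $[L',R']$. Hence its neighboring vertices are $L'$ and $R'$.

Given a side with a distinguished endpoint $L$, a point $x$ of that side and an extension $(F',b)$, we write
$$x_t=(1-t)x+tL,\qquad b_t=(1-t)b+tL'.$$
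Call $x$ a *trap* if there are a frame $F$, an open side $(L,R)$ containing $x$, an affine function $\lambda$ on $\mathbb R^4$, and numbers $\tau\in(0,1)$ and $\alpha>0$, such that:

**(T1)** $g(x)<w_F(x)=\lambda(x)$;

**(T2)** $w_F\ge\lambda$ on $[x,x_\tau]$;

**(T3)** $(g-\lambda)(b_\tau)\le-\alpha$ for every $\alpha$-extension $(F',b)$ with $|b-x|<\alpha$ and $\bar g(b)-\lambda(b)<\alpha$.

We shall show that traps exist, and that the restriction of $g$ to the set of traps is nowhere continuous.

**Lemma 4.3.** *Let $[L,R]$ be a side of a frame $F$, and let $\lambda$ be affine with $\lambda(L)=\bar g(L)$ and $\lambda(R)=\bar g(R)$. If $w_F(z)>\lambda(z)$ at some $z\in(L,R)$, then this side contains traps arbitrarily close to $z$.*

**Proof of Lemma 4.3.** Take an arbitrarily short nondegenerate compact segment $J\subset(L,R)$ containing $z$ on which $w_F>\lambda$. The function $w_F-\lambda$ attains its minimum $\mu>0$ over $J$ at some point $x$, and $\mu$ is finite by (4). Exchanging $L$ and $R$ if necessary, we have $[x,x_\tau]\subset J$ for some $\tau\in(0,1)$.

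By convexity, $g\le\lambda$ on $[L,R]$. So (T1) and (T2) hold for $\lambda+\mu$. For small $\alpha$, every $\alpha$-copy of $F$ satisfies $g(L')-\lambda(L')\le\mu/2$. For the extensions considered in (T3), convexity then gives
$$(g-\lambda-\mu)(b_\tau)\le\alpha-\tau\mu/2,$$
which is at most $-\alpha$ when $\alpha$ is small. □

The proof of the next lemma uses a penalized minimization in the spirit of Ekeland's principle [6].

**Lemma 4.4.** *Let $S$ be the set of traps. Then $g|_S$ is discontinuous at every point of $S$.*

**Proof of Lemma 4.4.** Let $x$ be a trap, with data $F,L,R,\lambda,\tau,\alpha$. Subtracting an affine function from $g$ subtracts it from $\bar g$ and from every $w_F$, and leaves $S$ unchanged. We may therefore assume that $\lambda=0$. Fix $0<\gamma\le\min\{\alpha,1\}$ with $g(x)<-\gamma$. Let $\rho>0$ satisfy $3\rho<\alpha$ and $5\rho<|x_\tau-x|$. It suffices to find, for each such $\rho$, a trap $x'$ with
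$$|x'-x|<4\rho,\qquad g(x')>-\gamma.\tag{5}$$

*Step 1: the constants.* Put $J=[x,x_\tau]$, $\beta=|\bar g(L)|+2$ and $k=3\beta/\gamma$. Choose $\eta>0$ with
$$2\eta e^{2k}(k+2)<\rho\gamma/8.\tag{6}$$
In particular, $\eta<\gamma/4$ and $2\eta e^{2k}<\alpha$.

Let $\mathcal K$ be the set of $\delta$-extensions $(F',b)$ of $F$ with $\operatorname{dist}(b,J)<\delta$. By (T2), (E3) and the upper semicontinuity of $\bar g$, we can fix $\delta\in(0,\rho)$ so that every pair in $\mathcal K$ satisfies
$$v(b):=\bar g(b)+\eta>0,\qquad \bar g(L')+\eta\le\beta,\tag{7}$$
and $[b,L']$ is a side of $F'\cup\{b\}$.

If a pair in $\mathcal K$ also satisfies
$$|b-x|<3\rho,\qquad v(b)<2\eta e^{2k},\tag{8}$$
then $g(b_\tau)\le-\gamma$ by (T3). We define its *width* as
$$\omega=\min\{t\in[0,\tau]:\ g(b_t)\le-\gamma\}.$$
Then $g(b_t)>-\gamma$ for $0\le t<\omega$, and $g(b_t)\le-\gamma$ for $\omega\le t\le\tau$.

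*Step 2: a pair of almost maximal width.* Since $w_F(x)=0$, some pair in $\mathcal K$ has $|b-x|<\delta$ and $v(b)<2\eta$. As $\bar g(b)>-\eta$, property (E1) lets us move $b$ slightly so that, in addition, $g(b)>-\eta$. The resulting pair has positive width.

Call $(F'',c)\in\mathcal K$ a *successor* of a pair $(F',b)$ of width $\omega$ if
$$|c-b|<\rho\omega,\qquad v(c)<(1+k\omega)\,v(b).$$
Starting from the pair just found, pass to a successor of more than twice the width whenever there is one.

The widths along such a chain are less than $1$ and more than double at each step, so their sum is less than $2$. Consequently all pairs in the chain, and all their successors, satisfy (8) and have a width. The process stops after finitely many steps. We obtain a pair $(F',b)$ satisfying (8), of width $\omega>0$, such that
$$\text{every successor of }(F',b)\text{ has width at most }2\omega.\tag{9}$$

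*Step 3: the point $x'$.* Put $G=F'\cup\{b\}$ and $v=v(b)$. For $0<t<\rho\omega$, the point $b_t$ lies in the open side $(b,L')$ of $G$ and satisfies both inequalities in (5). We look for a trap among these points.

Choose $z\in J$ with $|b-z|<\delta$. The point $(1-t)z+tL$ lies on $[x,L]$ within $5\rho$ of $x$, hence in $J$. Thus $\operatorname{dist}(b_t,J)<\delta$. By (E2) and (7),
$$W(t):=w_G(b_t)+\eta\ge0\qquad(0<t<\rho\omega).$$
If $w_G(b_t)>(1-t)\bar g(b)+t\bar g(L')$ for one such $t$, Lemma 4.3 provides the required trap. We may therefore assume the contrary, which by (7) gives
$$W(t)\le v+\beta t\qquad(0<t<\rho\omega).\tag{10}$$

Put
$$t_0=\frac{2v\omega}{\gamma},\qquad t_1=\frac{\rho\omega}2,\qquad m=\frac{\gamma}{4\omega}.$$
By (6) and (8), $0<t_0<t_1$. By (10), $W(t_0)<(1+k\omega)v$. Hence
$$W(t_0)+mt_0<(k+2)v<\rho\gamma/8\le W(t_1)+mt_1 .$$
The lower semicontinuous function $W(t)+mt$ therefore attains its minimum over $[t_0,t_1]$ at some $t^*<t_1$, and
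$$W(t^*)\le W(t_0)<(1+k\omega)v.\tag{11}$$
Let $x'=b_{t^*}$ and $\tau'=t_1-t^*$. Choose an affine $\lambda'$ on $\mathbb R^4$ with
$$\lambda'(b_t)=W(t^*)-\eta-m(t-t^*).$$

*Step 4: $x'$ is a trap.* We use the frame $G$, the distinguished endpoint $L'$, and the data $\lambda',\tau'$. Note that $x'_s=b_{t^*+s(1-t^*)}$, so (T2) follows from the minimality of $t^*$.

By convexity between $b$ and $b_\omega$,
$$g(x')+\eta\le\Big(1-\frac{t^*}\omega\Big)v+\frac{t^*}\omega(\eta-\gamma)<v-\frac{\gamma t^*}{2\omega}\le0\le W(t^*).$$
This gives (T1).

For (T3), let $(G',c)$ be an $\alpha'$-extension of $G$ with $|c-x'|<\alpha'$ and $\bar g(c)-\lambda'(c)<\alpha'$. We have $|x'-b|<\rho\omega$ and $\operatorname{dist}(x',J)<\delta$. Together with (E2) and (11), this shows that, for small $\alpha'$, the pair $(G'\setminus\{b'\},c)$ is a successor of $(F',b)$. The points $c_t$ are the same for this pair as for $(G',c)$. By (9),
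$$g(c_\theta)\le-\gamma,\qquad\text{where }\theta=\min\{2\omega,\tau\}.$$
On the other hand, $\lambda'(x'_\theta)\ge-\eta-2m\omega>-3\gamma/4$, and $|c_\theta-x'_\theta|<\alpha'$. So $(g-\lambda')(c_\theta)\le-\gamma/4$ for small $\alpha'$. Since $\tau'<\omega\le\theta$, convexity yields
$$(g-\lambda')(c_{\tau'})\le\alpha'-\frac{\tau'\gamma}{4\theta}\le-\alpha'$$
once $\alpha'$ is small enough. None of these restrictions on $\alpha'$ depends on $(G',c)$, so (T3) holds. □

We can now finish Case (b). By (4), $w_F(o)=+\infty$ for the two-point frame with midpoint $o$. Lemma 4.3 shows that $S\ne\emptyset$, and (T1) shows that $o\notin S$.

Take an open ball $U$ that meets $S$, with $o\notin\overline U$, and put $K=\overline{S\cap U}$. By (4), $g$ is bounded above on $S\cap U$, hence on $K$. So $K\subset\operatorname{Dom}g$. By Lemma 4.4, $g|_K$ is discontinuous at every point of the dense subset $S\cap U$.

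Finally, the sets
$$K_j=\{x\in K:\ \partial g(x)\text{ contains a vector of norm at most }j\}$$
are closed, and $g$ is $j$-Lipschitz on $K_j$. Each $K_j$ is therefore nowhere dense in $K$. By Baire's theorem these sets do not cover $K$, so $N(g)\ne\emptyset$. □

**Proof of Theorem 4.2.** Assume (i). Apply Theorem 4.1 (a) to $f=\Phi^*$, and put $\Psi=g^*$. Then $\Phi-\varepsilon\le\Psi\le\Phi$. The functional $\Psi-y$ is bounded below exactly when $y\in\operatorname{Dom}g$, and its set of minimizers is then $\partial g(y)\ne\emptyset$. This proves (ii), which clearly implies (iii).

Now let $\dim X\ge4$, and let $P:X\to\mathbb R^4$ be a continuous linear surjection. Take $f$ from Theorem 4.1 (b), translated so that $0\in\operatorname{ri}\operatorname{Dom}f$, and put $\Phi=f^*\circ P$. This functional is convex, and it is Lipschitz because $\operatorname{Dom}f$ is bounded. If $Y$ is the span of $\operatorname{Dom}f$, then $f^*$ is invariant under $Y^\perp$ and coercive on $Y$. Hence $\Phi$ is semicoercive.

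Suppose that $|\Psi-\Phi|\le M$, and put
$$g(y)=\sup_{x\in X}\{\langle y,Px\rangle-\Psi(x)\}.$$
Then $g\in\Gamma_0(\mathbb R^4)$ and $f-M\le g\le f+M$, so there is $y\in N(g)$. The functional $\Psi-\langle y,P\,\cdot\rangle$ is bounded below. It has no minimizer, because a minimizer $x$ would give $Px\in\partial g(y)$. Thus (iii) fails. □

For sets, the threshold is one dimension higher. Let $\sigma_K$ be the support function of a nonempty closed convex set $K$, and let $\mathcal B(K)=\operatorname{Dom}\sigma_K$ be its barrier cone. Call $K$ *attaining* if every element of $\mathcal B(K)$ attains its supremum on $K$.

**Theorem 4.5.**

(a) *If $m\le4$, then for every nonempty closed convex $K\subset\mathbb R^m$ and every $\varepsilon>0$, there is an attaining closed convex set $K'\supset K$ within Hausdorff distance $\varepsilon$ of $K$.*

(b) *If $m\ge5$, some nonempty closed convex subset of $\mathbb R^m$ is at infinite Hausdorff distance from every attaining closed convex set.*

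**Proof of Theorem 4.5.**

**Case (a).** Let $e$ range over those signed coordinate vectors for which the hyperplane $Y_e=\{y:\langle y,e\rangle=1\}$ meets $\mathcal B(K)$. Theorem 4.1 (a), applied to $\sigma_K|_{Y_e}$, gives a function $g_e$. Let $P_e$ be the set of $p\in\mathbb R^m$ such that $\langle\cdot,p\rangle\le g_e$ on $Y_e$, with equality at some point. We claim that
$$P_e\subset K+[0,\varepsilon]e.\tag{12}$$

Let $p\in P_e$. The inequality $\langle y,p-\varepsilon e\rangle\le\sigma_K(y)$ holds when $\langle y,e\rangle>0$. It extends to $\langle y,e\rangle=0$ by adding to $y$ small positive multiples of a point of $Y_e\cap\mathcal B(K)$. Hence $p-\varepsilon e=\lim(k_j-r_je)$ for some $k_j\in K$ and $r_j\ge0$. Pairing with a point of $Y_e$ at which $\langle\cdot,p\rangle=g_e\ge\sigma_K$ gives $\limsup r_j\le\varepsilon$. Passing to a subsequence proves (12).

Let $K'$ be the closed convex hull of $K$ and the sets $P_e$. By (12), it is within distance $\varepsilon$ of $K$, so it has the same barrier cone. Let $0\ne y\in\mathcal B(K)$.

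If $\langle y,e\rangle\le0$, then $y$ is at most $\sigma_K(y)$ on $P_e$, by (12). If $\langle y,e\rangle>0$, which happens for at least one $e$, then $g_e$ has a subgradient at $y/\langle y,e\rangle$. So $y$ attains a maximum on $P_e$, and this maximum is at least $\sigma_K(y)$. There are finitely many $e$, so $y$ attains its supremum on $K'$.

**Case (b).** Take $f$ from Theorem 4.1 (b), and let $K=\operatorname{epi}f^*\times\{0\}\subset\mathbb R^5\times\mathbb R^{m-5}$. Then $\sigma_K(y,-1,0)=f(y)$. If $K'$ is at finite Hausdorff distance from $K$, the function $g(y)=\sigma_{K'}(y,-1,0)$ is a uniform perturbation of $f$, because $\operatorname{Dom}f$ is bounded. For $y\in N(g)$, the form $(y,-1,0)$ belongs to $\mathcal B(K')$. It has no maximizer on $K'$, since a maximizer would give a subgradient of $g$ at $y$. □

## 5. Concluding remarks

In [1], semicoercivity decides whether a minimizer for one load survives every small uniform convex perturbation. We have shown that the dimension decides whether every convex functional can be repaired for all loads by one such perturbation.

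The proofs also identify the obstruction. Call $g\in\Gamma_0(\mathbb R^n)$ *piecewise continuous* if its domain is a countable union of compact sets on each of which $g$ is continuous. By (1) and Lemma 2.1, such a function is a uniform limit of functions in $\Gamma_0(\mathbb R^n)$ that are subdifferentiable throughout their domain. Conversely, if $N(g)=\emptyset$, then $g$ is piecewise continuous: consider the points of norm at most $j$ that have a subgradient of norm at most $j$.

Hence, for every $n$, a functional $\Phi\in\Gamma_0(\mathbb R^n)$ is a uniform limit of attaining members of $\Gamma_0(\mathbb R^n)$ exactly when $\Phi^*$ is a uniform limit of piecewise continuous members of $\Gamma_0(\mathbb R^n)$. The set of Theorem 3.5 prevents this because the endpoints of its sides accumulate at every point of those sides, as in Lelek's fan [9], and because (E2) keeps the new points joined to copies of the earlier vertices.

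We do not know a comparable description of the individual functionals that can be approximated in an infinite-dimensional reflexive space.

## References

[1] S. Adly, E. Ernst, M. Théra: A characterization of convex and semicoercive functionals, J. Convex Anal. 8 (2001) 127–148.

[2] D. Azagra: Global and fine approximation of convex functions, Proc. London Math. Soc. 107 (2013) 799–824.

[3] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

[4] R. Deville, V. Fonf, P. Hájek: Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces, Israel J. Math. 105 (1998) 139–154.

[5] D. Dörfler, A. Löhne: Convex sets approximable as the sum of a compact set and a cone, arXiv:2401.09026 (2024).

[6] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[7] V. Klee: Asymptotes and projections of convex sets, Math. Scand. 8 (1960) 356–362.

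[8] J. B. Kruskal: Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, Proc. Amer. Math. Soc. 23 (1969) 697–703.

[9] A. Lelek: On plane dendroids and their end points in the classical sense, Fund. Math. 49 (1961) 301–319.

[10] J. E. Martínez-Legaz, D. Noll, W. Sosa: Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451 (2018).

[11] R. T. Rockafellar: Convex Analysis, Princeton Univ. Press, Princeton, 1970.

[12] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin, 1998.
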